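# A Tardos-type iteration bound for the duality method in linear vector maximization

Claude

*Autonomous unpublished manuscript*

**Abstract** The duality method of Luc, Phong and Volle generates the weak efficient set of a concave vector maximization problem by cutting off, in each iteration, all violated vertices of a polytope of weights. On linear problems it is known to be finite. We prove that, for a bounded linear problem with an integer constraint matrix, the number of iterations is polynomial in the encoding length of this matrix alone. The bound holds for every tolerance including zero, any number of objectives, arbitrary real objective coefficients and right-hand sides, and any choice of optimal solutions of the scalar problems. For $m$ linear objectives on a 0/1 polytope in $\mathbb R^n$ we obtain $O(\min\{m,n\}\,n^2\log 2n)$ iterations. An example shows that no polynomial bound in terms of the dimensions alone exists for general matrices. The bounds count iterations, each of which may comprise many scalar problems.

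**Keywords** Duality · Multiobjective problem · Weak efficient solution · Strongly polynomial bound · Self-concordant barrier

**AMS Subject Classification** 90C29 · 90C05 · 90C60

## 1 Introduction

Let $X\subseteq\mathbb R^n$ be nonempty, let $f=(f_1,\dots,f_m)$ map $X$ into $\mathbb R^m$, and order $\mathbb R^m$ by the cone $\mathbb R^m_+$. We consider the problem

$$\operatorname{WMax}\ f(x)\quad\text{s.t. } x\in X. \tag{VP}$$

For $\varepsilon\ge0$, let $S_\varepsilon(\mathrm{VP})$ be the set of those $x\in X$ for which no $x'\in X$ satisfies $f_i(x')>f_i(x)+\varepsilon$ for all $i$. The elements of $S(\mathrm{VP}):=S_0(\mathrm{VP})$ are the weak efficient solutions.

Luc, Phong and Volle [17] compute $S(\mathrm{VP})$ for concave problems through an outer approximation of a polar set. Their main result, Theorem 5.5, says that the method is finite for a positive tolerance, and that it is finite and exact for zero tolerance when the problem is linear. It gives no estimate of the number of iterations, and Comment 4 of that paper points to the difficulty of finding one.

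Two kinds of estimates are available for related methods, most of which descend from Benson's algorithm [5].

The first kind depends on the tolerance. Adaptive polyhedral approximation reaches an error $O(k^{2/(1-m)})$ after $k$ steps; see [16] for convex bodies and [1, 3] for convex vector optimization. Alshahrani [2] obtains the same order when several cuts are added per iteration. The resulting iteration bounds tend to infinity as the tolerance tends to zero.

The second kind counts vertices of the outcome set, as in the analysis by Bökler and Mutzel [7] of the dual Benson algorithm [12]. The number of these vertices can be exponential even for flows with two objectives [21].

More is known for $m=2$, where the method is a version of the chord algorithm studied in [11] and is closely related to Newton's method for fractional optimization. Radzik [20] proved that Newton's method needs a strongly polynomial number of steps for linear fractional problems on subsets of $\{0,1\}^n$. The bound was improved to $O(n^2\log n)$ in [24], and a modified method needs $O(n\log n)$ steps [8]. These are the closest earlier results, and they concern a single parameter. For one objective, Tardos [22] showed that linear programs can be solved in a number of operations bounded in terms of the constraint matrix only; see [9] for a related result in an oracle model.

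We prove bounds of the Radzik and Tardos types for the method of [17], with any number of objectives. Let $f$ be affine with arbitrary real coefficients, translated so as to be positive on the polytope $X$. For every tolerance $\varepsilon\ge0$ the number of iterations is

- $O(\min\{m,n\}\,n^2\ln(2n\Delta))$ if the vertices of $X$ are integer points of $[-\Delta,\Delta]^n$;
- $O(\min\{m,n\}\,n^2r^2\ln(2nr\Delta))$ if $X=\{x:Dx\le b\}$, where $b$ is an arbitrary real vector and $D$ is an integer $r\times n$ matrix whose subdeterminants are at most $\Delta$ in absolute value.

The implied constants are absolute. Both estimates follow from Theorem 5.2, which applies to every problem that the method can solve exactly. For nonpolyhedral problems we add nothing to [17].

The idea is to trace a violated vertex of the last iteration backwards, replacing it at random by one of the earlier vertices of which it is a combination. We keep track of the linear span of the constraints that are most violated along this path. The span can grow only a few times. While it is constant, a potential increases in expectation by a fixed amount at almost every step, and the range of this potential does not depend on the objectives.

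Section 2 provides three auxiliary estimates. The potential is constructed in Section 3, and an abstract termination theorem is proved in Section 4. Section 5 applies it to (VP) and gives lower bounds.

## 2 Imbalance and barrier functions

We write $\operatorname{co}$ for the convex hull and $\operatorname{cone}$ for the set of nonnegative linear combinations.

Let $G\subseteq\mathbb R^N$ be finite. Its *imbalance* $\kappa(G)$ is the least number $\kappa\ge1$ with the following property: whenever $a\in G$ is written as $\sum_j\gamma_jb_j$ with linearly independent $b_j\in G$, one has $|\gamma_j|\le\kappa$ for all $j$. This is the circuit imbalance measure surveyed in [13].

**Lemma 2.1** *Suppose that for each $a\in G$ there is an integer $d_a\in[1,\Delta]$ such that $d_aa$ is an integer point of $[-\Delta,\Delta]^N$. Then $\kappa(G)\le\Delta(\sqrt N\Delta)^N$.*

*Proof* Write $d_aa=\sum_j(\gamma_jd_a/d_{b_j})\,d_{b_j}b_j$. By Cramer's rule, each coefficient $\gamma_jd_a/d_{b_j}$ is a quotient of two integer determinants of order at most $N$. Hadamard's inequality bounds the numerator by $(\sqrt N\Delta)^N$, and $d_{b_j}/d_a\le\Delta$. □

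We shall use the following published facts. Let $\Omega$ be a nonempty open convex set without lines in a space of dimension $d\ge1$. Then $\Omega$ has a $d$-self-concordant barrier $F$, namely the universal barrier of Nesterov and Nemirovskii [19]; the parameter $d$ is due to Lee and Yue [15, Theorem 2]. Put $\|h\|_z=\langle F''(z)h,h\rangle^{1/2}$ and $\omega(t)=t-\ln(1+t)$. By [18, Theorems 4.1.5, 4.1.7 and 4.2.4], for $z,y\in\Omega$,

$$\|h\|_z<1\ \Longrightarrow\ z+h\in\Omega, \tag{2.1}$$

$$F(y)\ge F(z)+\langle F'(z),y-z\rangle+\omega(\|y-z\|_z), \tag{2.2}$$

$$\langle F'(z),y-z\rangle\le d. \tag{2.3}$$

Inequality (2.3) extends to $y\in\operatorname{cl}\Omega$. Integrating it along a segment gives

$$F(z+\theta(y-z))\le F(z)-d\ln(1-\theta)\quad\text{for } z\in\Omega,\ y\in\operatorname{cl}\Omega,\ 0\le\theta<1. \tag{2.4}$$

Barriers have long served as potentials for cutting plane methods, for instance in [23]. We need the following form of this idea. All random variables in the paper take finitely many values.

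**Lemma 2.2** *Let $L$ be a subspace of $\mathbb R^N$, let $G'\subseteq\mathbb R^N$ be finite and nonempty, and let $\nu\ge\dim L$. Set*

$$K=\{z\in L:\langle a,z\rangle\ge-1\text{ for all }a\in G'\}.$$

*There is a function $F:K\to\mathbb R$ with the following properties.*

(i) *If $z\in K$, $R>0$ and $\langle a,z\rangle\le R$ for all $a\in G'$, then $-\nu\ln(1+R/2)\le F(z)\le\nu\ln2$.*

(ii) *Let $z\in K$ and $0<t\le1$. Let $z'$ be a random point of $K$ with $\mathbb E\langle a,z'\rangle\le t\langle a,z\rangle$ for all $a\in G'$. Let $\mathcal E$ be an event at each outcome of which some $a\in\operatorname{co}G'$ satisfies $\langle a,z\rangle\ge0$ and $\langle a,z'\rangle=-1$. Then*

$$\mathbb EF(z')\ge F(z)-\nu\ln(2-t)+\tfrac1{11}\mathbb P(\mathcal E).$$

*Proof* Define $\pi(z)=(\langle a,z\rangle)_{a\in G'}$. If $\pi(L)=\{0\}$, take $F=0$; the event $\mathcal E$ is then empty. Otherwise let $\Omega$ be the set of points of $\pi(L)$ all of whose coordinates exceed $-2$. It is open in $\pi(L)$, convex and without lines, and its dimension is at most $\nu$. Take a barrier as above that vanishes at $0$, and let $F$ be its composition with $\pi$. In the rest of the proof we identify $z$ with $\pi(z)$. Observe that $z\in K$ implies $2z\in\operatorname{cl}\Omega$.

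For (i), note that $z$ is the midpoint of $0$ and $2z$, so (2.4) gives the upper bound. The point $y=-2z/R$ lies in $\operatorname{cl}\Omega$, and $0=z+\theta(y-z)$ for $\theta=R/(R+2)$. Thus (2.4) also gives the lower bound.

For (ii), put $\bar z=tz$. We have $z=\bar z+\theta(2z-\bar z)$ with $1-\theta=1/(2-t)$. Hence

$$F(\bar z)\ge F(z)-\nu\ln(2-t).$$

The vector $h=\bar z-\mathbb Ez'$ has nonnegative coordinates. So $\bar z+\lambda h\in\Omega$ for all $\lambda>0$, and (2.3) yields $\langle F'(\bar z),h\rangle\le0$.

On $\mathcal E$ we have $\langle a,2z'-\bar z\rangle\le-2$ for some $a\in\operatorname{co}G'$. Therefore $2z'-\bar z\notin\Omega$, and $\|z'-\bar z\|_{\bar z}\ge1/2$ by (2.1). Taking expectations in (2.2), we obtain

$$\mathbb EF(z')\ge F(\bar z)-\langle F'(\bar z),h\rangle+\omega(1/2)\,\mathbb P(\mathcal E).$$

Since $\omega(1/2)>1/11$, the assertion follows. □

The next lemma combines two devices from online optimization: a basis of maximal determinant [4] and the determinant potential of [10].

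**Lemma 2.3** *Let $G'\subseteq\mathbb R^N$ be finite, $H\ge1$ and $\eta=1/(4NH)$. Suppose that $a_1,\dots,a_l\in\operatorname{co}G'$ and $z_1,\dots,z_l\in\mathbb R^N$ satisfy, for each $j$,*

$$\max_{a\in G'}|\langle a,z_j\rangle|\le H,\qquad \langle a_j,z_j\rangle=-1,\qquad \sum_{i<j}|\langle a_i,z_j\rangle|\le\eta .$$

*Then $l<2N$.*

*Proof* We may assume $l\ge1$, so that $d=\dim\operatorname{span}G'\ge1$. Choose a basis $b_1,\dots,b_d\in G'$ of this span whose determinant has the largest absolute value. By Cramer's rule, the coordinate vector $\alpha_j$ of $a_j$ in this basis lies in $[-1,1]^d$. Put $\zeta_j=(\langle b_s,z_j\rangle)_{s=1}^d$. Then

$$\langle a_i,z_j\rangle=\alpha_i^T\zeta_j,\qquad\|\alpha_j\|^2\le d,\qquad\|\zeta_j\|^2\le dH^2.$$

Let $\lambda=\eta^2/(dH^2)$ and $\Sigma_j=\lambda I+\sum_{i<j}\alpha_i\alpha_i^T$. The hypotheses give $\zeta_j^T\Sigma_j\zeta_j\le2\eta^2$. Since $(\alpha_j^T\zeta_j)^2=1$, the Cauchy–Schwarz inequality gives $\alpha_j^T\Sigma_j^{-1}\alpha_j\ge1/(2\eta^2)$. Consequently

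$$\det\Sigma_{j+1}=(1+\alpha_j^T\Sigma_j^{-1}\alpha_j)\det\Sigma_j\ge\frac{\det\Sigma_j}{2\eta^2}.$$

If $l\ge2d$, then

$$\lambda^d(2\eta^2)^{-2d}\le\det\Sigma_{2d+1}\le(\operatorname{tr}\Sigma_{2d+1}/d)^d\le(\lambda+2d)^d.$$

This implies $1/(4\eta^4)\le1+2d^2H^2/\eta^2\le3N^2H^2/\eta^2$, that is, $\eta^2\ge1/(12N^2H^2)$. This contradicts the choice of $\eta$. □

## 3 Cutting sequences

Fix a finite nonempty set $G\subseteq\mathbb R^N$, regarded as the system of inequalities $\langle a,z\rangle\ge0$, $a\in G$. Define

$$e(z)=\max_{a\in G}\,(-\langle a,z\rangle),\qquad G(z)=\{a\in G:-\langle a,z\rangle=e(z)\}.$$

The function $e$ is sublinear, and $G(z)$ consists of the most violated constraints. For a set $Z$, write $Z^*=\{z\in Z:e(z)>0\}$.

A *cutting sequence of length $T\ge1$* consists of finite sets $Z_0,\dots,Z_T\subseteq\mathbb R^N$ and of vectors $a_k(z)\in\operatorname{co}G(z)$, one for each $k$ and each $z\in Z_k^*$, such that

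- (C1) $Z_{k+1}\subseteq\operatorname{cone}Z_k$ for $k<T$;
- (C2) $\langle a_k(z),z'\rangle\ge0$ for $k<T$, $z\in Z_k^*$ and $z'\in Z_{k+1}$;
- (C3) $Z_T^*\ne\emptyset$.

We call $a_k(z)$ the *cut* of $z$. By (C1), the inequality in (C2) holds for every $z'\in Z_j$ with $j>k$.

Throughout this section and the next, such a sequence is fixed, and

$$L=\operatorname{span}Z_0,\qquad\nu=\dim L,\qquad\kappa=\kappa(G).$$

Note that $1\le\nu\le N$. The conditions are invariant under positive rescaling of the elements of $Z_k$, so we assume that $e(z)=1$ on each $Z_k^*$. If two elements coincide after rescaling, we keep one of them with its cut. Thus, for $z\in Z_k^*$,

$$\langle a,z\rangle\ge-1\quad\text{for all } a\in G,\qquad\langle a_k(z),z\rangle=-1.$$

**Lemma 3.1** *Let $k\ge1$ and $z\in Z_k^*$. There are a number $t\in(0,1]$ and a random point $z'$ of $Z_{k-1}^*$ such that*

$$\mathbb E\langle a,z'\rangle\le t\langle a,z\rangle\quad\text{for all } a\in\operatorname{cone}G. \tag{3.1}$$

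*Proof* Write $z=\sum_{u\in Z_{k-1}}\lambda_uu$ with $\lambda_u\ge0$, and put $\rho=\sum_{u\in Z_{k-1}^*}\lambda_u$. Sublinearity gives $1=e(z)\le\rho$. Let $z'$ equal $u\in Z_{k-1}^*$ with probability $\lambda_u/\rho$, and take $t=1/\rho$. Then $tz-\mathbb Ez'$ is a nonnegative combination of points $u$ with $e(u)\le0$. Every $a\in\operatorname{cone}G$ is nonnegative at such points. □

For each pair $(k,z)$ we fix one such number and one such distribution.

In Lemma 2.2 (ii) there is a loss when $t<1$. We offset it with a sum of earlier cuts, whose value contracts by the same factor $t$. Set

$$H=2\kappa NT^3,\qquad\eta=\frac1{4NH}.$$

Let $U\ne\{0\}$ be a subspace spanned by elements of $G$. Denote by $F_U$ the function of Lemma 2.2 for $G'=G\cap U$. A point $z\in Z_k^*$ is called *$U$-bounded* if

$$G(z)\subseteq U\quad\text{and}\quad|\langle a,z\rangle|\le H\ \text{ for all } a\in G\cap U.$$

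We define vectors $g_{U,k}$ recursively, starting from $g_{U,0}=0$. The index $k$ is *critical for $U$* if some $U$-bounded $z\in Z_k^*$ satisfies $\langle g_{U,k},z\rangle<\eta$. In that case we choose one such $z$ and put $g_{U,k+1}=g_{U,k}+a_k(z)$. Otherwise we put $g_{U,k+1}=g_{U,k}$. No randomness is involved in this construction.

**Lemma 3.2** *For every $U$ as above, the following hold.*

(i) *If $z\in Z_k$, then $0=\langle g_{U,0},z\rangle\le\langle g_{U,1},z\rangle\le\dots\le\langle g_{U,k},z\rangle$.*

(ii) *Fewer than $2N$ indices are critical for $U$. In particular, each $g_{U,k}$ is a sum of fewer than $2N$ elements of $\operatorname{co}(G\cap U)$.*

*Proof* Each summand of $g_{U,k}$ is a cut with index less than $k$, so it is nonnegative on $Z_k$. This proves (i). It also shows that the points chosen at the critical indices, together with their cuts, satisfy the hypotheses of Lemma 2.3 with $G'=G\cap U$. This proves (ii). □

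The potential is defined for $z\in Z_k^*$ by

$$\Phi_{U,k}(z)=F_U(z)-2\nu\ln\Big(1+\frac{\langle g_{U,k},z\rangle}{\eta}\Big).$$

**Proposition 3.3** *Let $z\in Z_k^*$.*

(i) *One has $\Phi_{U,k}(z)\le\nu\ln2$. If $R\ge1$ and $|\langle a,z\rangle|\le R$ for all $a\in G\cap U$, then*

$$\nu\ln2-\Phi_{U,k}(z)\le3\nu\ln(9N^2HR).$$

(ii) *Let $k\ge1$, and let $z'$ be the random point of Lemma 3.1. Then*

$$\mathbb E\Phi_{U,k-1}(z')-\Phi_{U,k}(z)\ge\tfrac1{11}\mathbb P\big(G(z')\subseteq U\big)-\chi\,\nu\ln2,$$

*where $\chi=0$ if $z$ is $U$-bounded and $k$ is not critical for $U$, and $\chi=1$ otherwise.*

*Proof* The first inequality in (i) follows from Lemmas 2.2 (i) and 3.2 (i). For the second, Lemma 3.2 (ii) gives $\langle g_{U,k},z\rangle/\eta\le8N^2HR$. Hence

$$\nu\ln2-\Phi_{U,k}(z)\le\nu\ln(2+R)+2\nu\ln(1+8N^2HR)\le3\nu\ln(9N^2HR).$$

For (ii), put $\gamma=\langle g_{U,k},z\rangle/\eta\ge0$. By (3.1) and Lemma 3.2 (i), we have $\mathbb E\langle g_{U,k-1},z'\rangle/\eta\le t\gamma$. Jensen's inequality then gives

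$$\mathbb E\ln\big(1+\langle g_{U,k-1},z'\rangle/\eta\big)\le\ln(1+t\gamma).$$

When $G(z')\subseteq U$, the cut $a=a_{k-1}(z')$ lies in $\operatorname{co}(G\cap U)$. It satisfies $\langle a,z'\rangle=-1$, and $\langle a,z\rangle\ge0$ by (C2). So Lemma 2.2 (ii) applies to this event, and we obtain

$$\mathbb E\Phi_{U,k-1}(z')-\Phi_{U,k}(z)\ge\tfrac1{11}\mathbb P\big(G(z')\subseteq U\big)-\nu\ln(2-t)+2\nu\ln\frac{1+\gamma}{1+t\gamma}.$$

The last term is nonnegative and $\ln(2-t)\le\ln2$, which settles the case $\chi=1$.

If $\chi=0$, then $\gamma\ge1$ by the definition of a critical index. Hence

$$\Big(\frac{1+\gamma}{1+t\gamma}\Big)^2\ge\frac4{(1+t)^2}\ge2-t,$$

where the second inequality follows from $4-(2-t)(1+t)^2=(1-t)^2(2+t)$. The last two terms therefore have a nonnegative sum. □

## 4 Termination

The following bound depends on the sets $Z_k$ only through the dimension of their span.

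**Theorem 4.1** *Every cutting sequence for $G\subseteq\mathbb R^N$ has length*

$$T\le2000\,\nu N\big(N+\ln\kappa(G)\big),\qquad\text{where }\nu=\dim\operatorname{span}Z_0.$$

*Proof* Choose $z_T\in Z_T^*$. Given $z_T,\dots,z_k$, draw $z_{k-1}\in Z_{k-1}^*$ from the distribution fixed after Lemma 3.1 for the pair $(k,z_k)$. Put

$$U_k=\operatorname{span}\big(G(z_k)\cup\dots\cup G(z_T)\big).$$

The chain $\{0\}\ne U_T\subseteq\dots\subseteq U_0$ contains at most $N$ different subspaces.

We first bound the constraints in $U_k$ at $z_k$. Choose a basis $B_T\subseteq G(z_T)$ of $U_T$. Obtain a basis $B_{k-1}$ of $U_{k-1}$ by adding elements of $G(z_{k-1})$ to $B_k$ according to a fixed rule. Let

$$Y_k=\sum_{b\in B_k}(1+\langle b,z_k\rangle).$$

Every term is nonnegative, and a term is zero when its basis vector is first introduced. In particular $Y_T=0$. Since $\langle b,z_k\rangle\ge-1$ and $0<t\le1$, we have $t\langle b,z_k\rangle\le\langle b,z_k\rangle+1$. So (3.1) gives

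$$\mathbb E[Y_{k-1}\mid z_T,\dots,z_k]\le Y_k+N.$$

It follows that $\mathbb EY_k\le N(T-k)$. The random number $R=\kappa\big(N+\sum_{k=0}^TY_k\big)\ge1$ therefore satisfies

$$\mathbb ER\le2\kappa NT^2=H/T. \tag{4.1}$$

By the definition of $\kappa$, for every $k$ and every $a\in G\cap U_k$,

$$|\langle a,z_k\rangle|\le\kappa\sum_{b\in B_k}|\langle b,z_k\rangle|\le\kappa(N+Y_k)\le R. \tag{4.2}$$

We now estimate from both sides the expectation of

$$\Theta=\sum_{k=1}^T\big[\Phi_{U_k,k-1}(z_{k-1})-\Phi_{U_k,k}(z_k)\big].$$

Split $\{1,\dots,T\}$ into at most $N$ intervals on which $U_k$ is constant. On an interval $[i,j]$ with common subspace $U=U_j$, the sum telescopes to $\Phi_{U,i-1}(z_{i-1})-\Phi_{U,j}(z_j)$. By Proposition 3.3 (i) and (4.2), this is at most $3\nu\ln(9N^2HR)$. Jensen's inequality and (4.1) give

$$\mathbb E\Theta\le3\nu N\ln(36\kappa^2N^4T^5). \tag{4.3}$$

For the opposite estimate, condition on $z_T,\dots,z_k$, which fixes $U_k$, and apply Proposition 3.3 (ii). Three kinds of exceptional indices $k\in\{1,\dots,T\}$ have to be counted.

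- On every path, $G(z_{k-1})\not\subseteq U_k$ for at most $N$ indices, since the dimension rises at each of them.
- On every path, $k$ is critical for $U_k$ for at most $2N^2$ indices, by Lemma 3.2 (ii).
- By (4.2), every $z_k$ is $U_k$-bounded unless $R>H$. By (4.1) and Markov's inequality, that event has probability at most $1/T$. So the expected number of indices at which $z_k$ is not $U_k$-bounded is at most $1$.

Consequently

$$\mathbb E\Theta\ge\frac{T-N}{11}-(2N^2+1)\,\nu\ln2. \tag{4.4}$$

Put $x=T/(\nu N)$, so that $T\le xN^2$. Inequalities (4.3) and (4.4) imply

$$x\le120+23N+462\ln N+66\ln\kappa+165\ln x.$$

We have $\ln N\le N-1$, and $165\ln x\le x/2+792$ because $\ln x\le\ln330-1+x/330$. Therefore

$$x\le900+970N+132\ln\kappa\le2000(N+\ln\kappa).\qquad□$$

## 5 Application to problem (VP)

Put $A=(f(X)-\mathbb R^m_+)\cap\mathbb R^m_+$ and $s_A(\xi)=\sup_{y\in A}\langle\xi,y\rangle$. We work under the hypothesis of [17, Theorem 5.5]:

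$$f(X)\subseteq\operatorname{int}\mathbb R^m_+,\quad\text{and } A\text{ is compact and convex.} \tag{H}$$

Positivity is obtained there by translating the objectives. Under (H), for each $\xi\in\mathbb R^m_+$ the function $\langle\xi,f(\cdot)\rangle$ attains its maximum on $X$, and the maximum equals $s_A(\xi)$. We write $q_i=\max_Xf_i$ and $\delta=\max_iq_i$.

Our second hypothesis describes the polyhedral structure of the problem. It requires a finite set $W\subseteq\mathbb R^p$, a vector $c\in\mathbb R^m$ and a real $m\times p$ matrix $P$ such that

$$f(X)\subseteq Q\subseteq f(X)-\mathbb R^m_+,\qquad\text{where } Q=c+P(\operatorname{co}W). \tag{L}$$

Set

$$G_W=\{(-w,1):w\in W\}\subseteq\mathbb R^{p+1},\qquad\kappa_W=\kappa(G_W).$$

Thus $\kappa_W$ bounds the barycentric coordinates of a point of $W$ with respect to affinely independent points of $W$. It does not involve $c$ or $P$.

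### 5.1 Algorithm

We recall the algorithm of [17]. As in Comment 3 of that paper, the solutions of the scalar problems are taken in $f(X)$.

**Step 1.** Choose $\varepsilon\ge0$. Set $k=1$ and $S_1=\{\xi\in\mathbb R^m_+:q_i\xi_i\le1,\ i=1,\dots,m\}$.

**Step 2.** For each $v$ in the vertex set $V_k$ of $S_k$, find any $x_v\in X$ that maximizes $\langle v,f(x)\rangle$, and put $y_v=f(x_v)$.

**Step 3.** Let $V_k^*=\{v\in V_k:s_A(v)>1+\varepsilon\}$. If this set is empty, stop and return

$$E_\varepsilon=\bigcup_{v\in V_k}\{x\in X:\langle v,f(x)\rangle\ge1\}.$$

**Step 4.** Set $S_{k+1}=S_k\cap\{\xi:\langle\xi,y_v\rangle\le1\text{ for all } v\in V_k^*\}$, increase $k$ by one, and go to Step 2.

The first two assertions below are from [17]. We include the short argument for completeness.

**Proposition 5.1** *Assume* (H), *and suppose that the algorithm stops at iteration $k$. Then*

(i) $S(\mathrm{VP})\subseteq E_\varepsilon\subseteq S_{\varepsilon\delta}(\mathrm{VP})$;

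(ii) *if $\varepsilon=0$, then $S(\mathrm{VP})=\bigcup_{v\in V_k}\{x\in X:\langle v,f(x)\rangle=1\}$;*

(iii) *if $\varepsilon=0$, then $A$ is a polytope, and* (L) *holds with $Q=A$.*

*Proof* The polytope $S_k$ is cut out of $\mathbb R^m_+$ by inequalities $\langle\xi,y\rangle\le1$ with $y\in A$. Hence $\xi/s_A(\xi)\in S_k$ for every nonzero $\xi\ge0$.

Let $x\in S(\mathrm{VP})$. Separating the convex set $f(X)-\mathbb R^m_+=A-\mathbb R^m_+$ from $f(x)+\operatorname{int}\mathbb R^m_+$, we find a nonzero $\xi\ge0$ with $\langle\xi,f(x)\rangle=s_A(\xi)$. The maximum of $\langle\cdot,f(x)\rangle$ over $S_k$ is therefore at least $1$. It is attained at a vertex, so $x\in E_\varepsilon$.

Now let $\langle v,f(x)\rangle\ge1$ with $v\in V_k$. Then $\delta\sum_iv_i\ge1$. A point $x'$ with $f_i(x')>f_i(x)+\varepsilon\delta$ for all $i$ would give $s_A(v)>1+\varepsilon$, contrary to the stopping rule. This proves (i), and (ii) follows because $s_A\le1$ on $V_k$ when $\varepsilon=0$.

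For (iii), let $y\in\mathbb R^m_+\setminus A$. Separation from $A-\mathbb R^m_+$ gives a nonzero $\xi\ge0$ with $\langle\xi,y\rangle>s_A(\xi)$. Hence $\langle v,y\rangle>1$ for some $v\in V_k$. Thus $A=\{y\ge0:\langle v,y\rangle\le1\text{ for all }v\in V_k\}$. □

By (iii), hypothesis (L) is necessary for exact termination. Our main result shows that it is also sufficient, with an explicit bound.

**Theorem 5.2** *Assume* (H) *and* (L). *For every $\varepsilon\ge0$ and every choice of the optimal solutions in Step 2, the algorithm stops at an iteration*

$$k\le2+2000\,(\operatorname{rank}P+1)\,(p+1)\,(p+1+\ln\kappa_W).$$

*Its output satisfies $S(\mathrm{VP})\subseteq E_\varepsilon\subseteq S_{\varepsilon\delta}(\mathrm{VP})$. In particular, $E_0=S(\mathrm{VP})$.*

*Proof* Take $G=G_W$ and $N=p+1$, and define the affine map

$$\Psi(\xi)=\big(P^T\xi,\ 1+\varepsilon-\langle\xi,c\rangle\big).$$

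For every $w\in\mathbb R^p$,

$$\langle(-w,1),\Psi(\xi)\rangle=1+\varepsilon-\langle\xi,c+Pw\rangle. \tag{5.1}$$

By (L), the sets $Q$ and $A$ have the same support function on $\mathbb R^m_+$. Hence

$$e(\Psi(\xi))=s_A(\xi)-1-\varepsilon\quad\text{for }\xi\ge0.$$

Suppose that iteration $T+1$ is reached and $V_{T+1}^*\ne\emptyset$, where $T\ge1$. Put $Z_j=\Psi(V_{j+1})$ for $j=0,\dots,T$. Then $Z_j^*=\Psi(V_{j+1}^*)$, so (C3) holds. Condition (C1) holds because $\Psi$ is affine and $V_{j+2}\subseteq\operatorname{co}V_{j+1}$.

Given $z\in Z_j^*$, choose $v\in V_{j+1}^*$ with $\Psi(v)=z$. Write $y_v=c+Pw_v$, where $w_v$ is a convex combination of points of $W$ with positive weights. Since $y_v$ maximizes $\langle v,\cdot\rangle$ over $Q$, each of these points maximizes $\langle v,c+Pw\rangle$ over $W$. By (5.1), the vector $a_j(z)=(-w_v,1)$ therefore lies in $\operatorname{co}G(z)$. For $j<T$ and $\xi\in S_{j+2}$,

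$$\langle a_j(z),\Psi(\xi)\rangle=1+\varepsilon-\langle\xi,y_v\rangle\ge0,$$

which is (C2).

We have constructed a cutting sequence of length $T$. It lies in $(\operatorname{range}P^T)\times\mathbb R$, a space of dimension $\operatorname{rank}P+1$. Theorem 4.1 bounds $T$, and the bound on $k$ follows. The assertions about the output are contained in Proposition 5.1. □

**Corollary 5.3** *Let $X\subseteq\mathbb R^n$ be a nonempty polytope, and let $f$ be affine, with real coefficients, and positive on $X$. Let $\Delta\ge1$. The following bounds on the number of iterations hold for every $\varepsilon\ge0$, with absolute implied constants.*

(i) *If the vertices of $X$ are integer points of $[-\Delta,\Delta]^n$, the number is $O(\min\{m,n\}\,n^2\ln(2n\Delta))$.*

(ii) *If $X=\{x:Dx\le b\}$, where $b\in\mathbb R^r$ and $D$ is an integer $r\times n$ matrix with all subdeterminants in $[-\Delta,\Delta]$, the number is $O(\min\{m,n\}\,n^2r^2\ln(2nr\Delta))$.*

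*Proof* Write $f(x)=c+Cx$. Hypothesis (H) holds because $f(X)$ is a polytope in $\operatorname{int}\mathbb R^m_+$.

For (i), let $W$ be the vertex set of $X$, and take $p=n$ and $P=C$. Lemma 2.1 gives $\ln\kappa_W=O(n\ln(2n\Delta))$, and Theorem 5.2 applies.

For (ii), choose for each vertex $x$ a set $I$ of $n$ linearly independent rows of $D$ that are active at $x$. Let $M_x$ be the $n\times r$ matrix that has $D_I^{-1}$ in the columns indexed by $I$ and zeros elsewhere. Then $x=M_xb$.

Let $W\subseteq\mathbb R^{n\times r}$ be the set of these matrices, so that $p=nr$, and let $P$ be the linear map $M\mapsto CMb$. Its rank is at most $\min\{m,n\}$, and (L) holds with $Q=f(X)$. The entries of $|\det D_I|\,(-M_x,1)$ are integers of absolute value at most $\Delta$. Lemma 2.1 gives $\ln\kappa_W=O(nr\ln(2nr\Delta))$, and Theorem 5.2 applies again. □

In particular, if $D$ is totally unimodular, the number of iterations is bounded by a polynomial in $n$ and $r$ only. This covers bounded multiobjective flow problems with arbitrary real costs and capacities.

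### 5.2 Lower bound examples

Both examples use the same polygon. For $l\ge2$ put

$$t_j=2^{-j},\qquad y^j=(t_j,\,2-t_j^2),\qquad Q_l=\operatorname{co}\{y^0,\dots,y^{l-1}\}.$$

**Lemma 5.4** *If $m=2$, $f(X)=Q_l$ and $\varepsilon=0$, the algorithm stops exactly at iteration $l+1$.*

*Proof* Here $q_1=1$ and $q_2=2-t_{l-1}^2$. The consecutive vertices of $A$ are

$$0,\ (1,0),\ y^0,\ \dots,\ y^{l-1},\ (0,q_2).$$

Consider the polygon spanned by $0$, $(1,0)$, $(0,q_2)$ and the points used in Step 4 so far. The vertices of $S_k$ off the axes are the normalized outer normals, with positive coordinates, of its edges. Such a vertex belongs to $V_k^*$ exactly when the edge is not an edge of $A$. Vertices on the axes do not belong to $V_k^*$.

For $v$ with positive coordinates, the maximum of $\langle v,y^j\rangle$ is attained at the $t_j$ nearest to $v_1/(2v_2)$. In the first iteration this ratio is $q_2/2\ge7/8$, so $y^0$ is found.

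Suppose that exactly $y^0,\dots,y^j$ have been found, with $j\le l-2$. The only element of $V_k^*$ is the normal of the segment from $y^j$ to $(0,q_2)$. It satisfies

$$\frac{v_1}{2v_2}=\frac{t_j}2\big(1-4^{\,j-l+1}\big).$$

This number lies in $(3t_j/8,\,t_j/2)$ if $j\le l-3$, and equals $3t_j/8$ if $j=l-2$. In both cases the unique nearest value among $t_0,\dots,t_{l-1}$ is $t_{j+1}$. So each of the first $l$ iterations finds one new vertex, and the next iteration is the last. □

The first example shows that the product $p\ln\kappa_W$ in Theorem 5.2 is necessary.

**Proposition 5.5** *Let $p\ge4$ be even, let $\sigma\ge1$ be an integer, and put $\kappa=4^{6\sigma}$. There is a linear problem with $m=2$ that satisfies* (H) *and* (L) *with $W\subseteq\mathbb Z^p$ and $\kappa_W\le\kappa$, and on which the algorithm with $\varepsilon=0$ takes more than $p\ln\kappa/18$ iterations.*

*Proof* Let $e_1,\dots,e_p$ be the standard basis. Let $W$ consist of the points

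$$2^je_{2i-1}+4^je_{2i},\qquad1\le i\le p/2,\quad0\le j<\sigma.$$

We say that the points with the same $i$ form a block. Put $X=\operatorname{co}W$, $\theta_i=2^{1-i\sigma}$ and

$$f(x)=\Big(\sum_i\theta_ix_{2i-1},\ \ 2-\sum_i\theta_i^2x_{2i}\Big).$$

Then $f(X)=Q_l$ with $l=p\sigma/2$. By Lemma 5.4 the algorithm takes $l+1>p\ln\kappa/18$ iterations.

It remains to bound $\kappa_W$. If $a\in G_W$ is a combination of linearly independent vectors of $G_W\setminus\{a\}$, then $a$ and the vectors with nonzero coefficients form a minimal dependent set.

Any two points of a block are linearly independent, and different blocks use different coordinates. Hence a block that meets a minimal dependent set contributes at least three vectors to it. Three vectors from each of two blocks are already dependent, since they lie in a coordinate subspace of dimension five. So a minimal dependent set meets at most two blocks. Lemma 2.1 with $N=5$ and $\Delta=4^{\sigma-1}$ now gives $\kappa_W\le5^{5/2}\Delta^6\le\kappa$. □

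For $m=2$ and $\ln\kappa\ge p$, Theorem 5.2 gives $O(p\ln\kappa)$ iterations. Its bound is therefore of the exact order in this range.

The second example shows that the dependence on $D$ in Corollary 5.3 (ii) cannot be removed. It uses the technique of building extended formulations by reflections [6, 14].

**Proposition 5.6** *For every $n\ge1$ there is a bounded linear problem with two objectives, $n+1$ variables and $2n+3$ inequalities with integer coefficients, on which the algorithm with $\varepsilon=0$ takes $2^n+1$ iterations.*

*Proof* The variables are $x_0,\dots,x_n$. Put $c_i=2^{2^i-1}$, and define vectors of $\mathbb R^3$ that depend linearly on $x$ by

$$u^0=x_0(1,1,1),\qquad u^i=u^{i-1}+x_i(c_i,0,-1).$$

Let $X$ be given by

$$x_0\ge0,\qquad0\le c_ix_i\le c_iu_3^{i-1}-u_1^{i-1}\quad(i=1,\dots,n),\qquad u_1^n=1,$$

where the equation counts as two inequalities. Let $f(x)=(u_2^n,\,2-u_3^n)$.

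Let $K_i$ be the convex cone of values of $u^i$ under the homogeneous constraints with indices at most $i$. Write $\pi_j=(2^j,1,2^{-j})$. We claim that

$$K_i=\operatorname{cone}\{\pi_j:0\le j<2^i\}.$$

This is clear for $i=0$. For the inductive step, consider the linear map

$$R_i(u)=(c_iu_3,\ u_2,\ u_1/c_i)=u+(u_3-u_1/c_i)(c_i,0,-1).$$

It sends $\pi_j$ to $\pi_{2^i-1-j}$, and $u_3-u_1/c_i\ge0$ on $K_{i-1}$. Thus $K_i$ is the union of the segments $[u,R_i(u)]$ with $u\in K_{i-1}$. Being a convex cone, it is generated by $K_{i-1}$ and $R_i(K_{i-1})$. This proves the claim.

The section of $K_n$ by $u_1=1$ is $\operatorname{co}\{(1,t_j,t_j^2):0\le j<2^n\}$. Hence $f(X)=Q_{2^n}$. The set $X$ is bounded, because $x_0=u_2^n\le1$ and each further variable is bounded in terms of the preceding ones. Lemma 5.4 completes the proof. □

### 5.3 Comments

1. The scalar problems of one iteration are independent of each other. Theorem 5.2 thus bounds the number of consecutive rounds of calls to a scalar solver. It is not a polynomial bound on the running time, since the output $V_k$ can itself have exponential size.

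2. The original Step 2 of [17] allows $y_v$ to be any maximizer over $A$, not necessarily a point of $f(X)$. To cover this, replace $W$ by $W\times\{0,1\}^m$ and $P$ by $(P,-\operatorname{diag}(q_1,\dots,q_m))$. The new set $Q$ satisfies (L) and contains $A$, so the proof of Theorem 5.2 applies with these data. The bounds of Corollary 5.3 remain polynomial, now also in $m$, and they remain independent of $f$ and $b$.

3. Let $X=\{x:Dx\le b\}$ be bounded with $D$ integer, and let $f_i(x)=\min_j(\langle g_{ij},x\rangle+h_{ij})$ be positive on $X$, with integer vectors $g_{ij}$. Then $A$ is the projection of the polytope
$$\{(x,y):Dx\le b,\ 0\le y_i\le\langle g_{ij},x\rangle+h_{ij}\text{ for all }i,j\}.$$
The proof of Corollary 5.3 (ii), applied to this polytope with $Q=A$, gives a bound that is polynomial in the encoding length of its constraint matrix. The real numbers $b_i$ and $h_{ij}$ do not enter.

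4. For a linear problem on a finite set $X\subseteq\mathbb Z^n$, one can run the algorithm on $\operatorname{co}X$ and solve the scalar problems over $X$. Corollary 5.3 (i) then bounds the number of iterations needed to describe all solutions that are optimal for some nonzero nonnegative weight. Unsupported solutions are not generated.

5. No attempt was made to optimize the constant in Theorem 4.1. The lower bounds above concern two objectives. We do not know whether the factor $\operatorname{rank}P+1$ in Theorem 5.2 is necessary, or what the best exponent of $n$ is for 0/1 polytopes.
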